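# Sharp Accuracy Limits for Common Solutions of Two Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately two monotone variational inequalities on a bounded closed convex set can be solved simultaneously from $N$ evaluations of their Lipschitz operators. The error is the larger of the two dual gaps, and some point is assumed to have error at most $\eta\ge0$. After normalization, the optimal dimension-free error has order $(\eta+1/N)^{2/3}$ for inverse strongly monotone operators and $(\eta+1/N)^{1/2}$ for monotone operators. We also find the order for a scale of intermediate moduli. It is attained by an extragradient method that converges strongly when $\eta=0$. Improving the dependence on $\eta>0$ by more than a constant factor takes exponentially many evaluations in the dimension, even with randomization. For gradient and saddle operators, the corresponding threshold is $\eta\ln(1/\eta)$ as $\eta\to0$.

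**Keywords:** variational inequality; common solution; extragradient method; inverse strong monotonicity; gap function; oracle complexity

**MSC:** 47H05; 47J25; 65K15; 90C60.

## 1. Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Hilbert space $H$. For a monotone Lipschitz operator $A:C\to H$, we write $VI(C,A)$ for the set of points $x\in C$ satisfying the variational inequality

$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$

This problem goes back to Stampacchia [1]; see [2] for its theory and applications. A standard measure of error is the dual gap

$$\operatorname{gap}_A(x)=\sup_{y\in C}\langle Ay,x-y\rangle .$$

For one operator, the attainable rates are well understood. Nemirovski [3] showed that averages of Korpelevich's extragradient iterates [4] have gap $O(1/N)$ after $N$ steps. Halpern's anchoring [5] gives the same order for the residual, and this order is optimal [6,7].

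For two operators $A$ and $B$, one looks for a point of $\Omega=VI(C,A)\cap VI(C,B)$. Solving (1) for $A+B$ is not enough, as two opposite skew-symmetric operators show. Thus the problem differs from the finite-sum problem [8], and also from the hierarchical problem [9], in which one operator has priority.

Censor, Gibali and Reich [10] studied an alternating method for common solutions. Together with Sabach [11], they obtained strong convergence for monotone Lipschitz operators by hybrid projections. Zaslavski [12] analyzed extragradient steps with computational errors. Yao, Wang, Qin and Zhu [13] gave a strongly convergent anchored scheme for two inverse strongly monotone operators, and asked how that hypothesis could be weakened.

These convergence results leave two questions open. What is lost when inverse strong monotonicity is weakened? And what can be computed when the assumption $\Omega\ne\emptyset$, which arbitrarily small perturbations can destroy, holds only approximately?

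In this article we answer both questions for the class of all methods that evaluate the operators. Normalize the diameter of $C$ and the constants of the operators to one. Suppose that some point has both gaps at most a small number $\eta\ge0$. We obtain the following orders for the larger of the two gaps.

| Operators | Attained with $N$ evaluations | Threshold for $\eta>0$ |
|---|---|---|
| monotone and Lipschitz | $(\eta+1/N)^{1/2}$ | $\eta^{1/2}$ |
| inverse strongly monotone | $(\eta+1/N)^{2/3}$ | $\eta^{2/3}$ |
| Lipschitz gradients, or saddle operators with the same splitting of variables | $\eta\ln(1/\eta)+1/N$ | $\eta\ln(1/\eta)$ |

Getting below a small constant multiple of the threshold takes exponentially many evaluations in the dimension. This happens although both gaps are convex and each one is easy to minimize separately.

The first two rows are the extreme cases of Theorem 1, which also shows that their dependence on $N$ is optimal in high dimension. The third row is Theorem 2. For $\eta=0$, common saddle points therefore cost $O(\varepsilon^{-1})$ evaluations, while common solutions of monotone problems cost $\Theta(\varepsilon^{-2})$. Shugart and Altschuler [14] separated the optimal rates of these two classes for a single unconstrained quadratic problem; here the exponents differ. Finally, Theorem 3 shows that $m$ bounded monotone Lipschitz operators with a common solution cost the same order as two, as long as $m\ln m\le1/\varepsilon$.

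Several tools are borrowed. Our algorithm, which differs from that of [13], uses Pierra's product space [15] and anchoring. Lemma 2(b) refines the residual monotonicity of Cai, Oikonomou and Zheng [16]. Hiding a spherical cap from an oracle is familiar from convex geometry [17]. Shift operators appear in the lower bound of [7], and randomly rotated chains with thresholds in [18]. Algorithm 2 combines sampling with multiplicative weights, in the spirit of [19]. The main new ingredients are the gap estimate of Proposition 2 and the operators (9).

## 2. Preliminaries

We assume that $\operatorname{diam}C\le1$ and that the operators are $1$-Lipschitz. For diameter $R$ and Lipschitz constant $L$, rescaling multiplies all gaps, including $\eta$, by $LR^2$. The normal cone of $C$ is denoted by $N_C$. Standard facts about projections and proximal maps can be found in [20].

The function $\operatorname{gap}_A$ is nonnegative, convex and weakly lower semicontinuous on $C$. By Minty's lemma, its zero set is $VI(C,A)$. Put $\operatorname{gap}=\max\{\operatorname{gap}_A,\operatorname{gap}_B\}$.

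**Definition 1.** The pair $(A,B)$ is *$\eta$-consistent* if $\operatorname{gap}(x^*)\le\eta$ for some $x^*\in C$.

**Definition 2.** A *modulus* is a continuous function $\varphi:[0,1]\to[0,1]$ such that $\varphi(t)/t^2$ is nondecreasing on $(0,1]$. The class $\mathcal M_\varphi$ consists of the $1$-Lipschitz operators $A:C\to H$ with

$$\langle Ax-Ay,x-y\rangle\ge\varphi(\|Ax-Ay\|),\quad\forall x,y\in C.$$

For $\varphi(t)=t^2$ these are the $1$-inverse strongly monotone operators. For $\varphi=0$ they are all monotone $1$-Lipschitz operators.

**Definition 3.** A *method with $N$ queries* chooses $N$ points of $C$ in succession, receives $(Ax,Bx)$ at each chosen point $x$, and returns a point of $C$. It knows $C$, $\varphi$ and $\eta$. Its choices are arbitrary measurable functions of the earlier answers and of a random seed.

For $\mu\in(0,1]$, define

$$s(\mu)=\max\{t\in[0,1]:\varphi(t)^2\le\mu t\},\qquad \omega(\mu)=\sqrt{\mu\, s(\mu)},\qquad\delta(\mu)=\sqrt{\mu/s(\mu)}.\tag{2}$$

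Thus $s\delta=\omega$ and $s\delta^2=\mu$. If $\varphi(t)=t^p$ with $p\ge2$, then $\omega(\mu)=\mu^{p/(2p-1)}$. If $\varphi=0$, then $\omega(\mu)=\sqrt\mu$.

**Lemma 1.** *Let $\mu,\theta\in(0,1]$, and write $s,\omega,\delta$ for the values in (2).*

(a) *We have $s\ge\mu^{1/3}$, $\delta\le\mu^{1/3}$ and $\mu\le\omega\le\sqrt\mu$.*

(b) *We have $\varphi(\theta s)\le\theta^2\omega$, $\ \theta s\le s(\theta\mu)\le s$ and $\theta\omega\le\omega(\theta\mu)\le\omega$.*

(c) *If $K\ge1$ and $t\in[0,1]$, then $K\delta t-\varphi(t)\le K^2\omega$.*

**Proof.** Part (a) follows from $\varphi(t)\le t^2$.

Next, $\varphi(\theta s)\le\theta^2\varphi(s)\le\theta^2\omega$, so $\varphi(\theta s)^2\le(\theta\mu)(\theta s)$. Since $s(\cdot)$ is nondecreasing, (b) follows.

Part (c) is clear for $t\le s$. If $t>s$, then $s<1$, and continuity gives $\varphi(s)=\omega$. Hence $K\delta t-\varphi(t)\le\omega\,(Kt/s-t^2/s^2)\le K^2\omega$. $\square$

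**Lemma 2.** *Let $W$ be a closed convex subset of a Hilbert space, let $\lambda>0$, and let $T$ be an operator on $W$ such that $\lambda T$ is $\frac12$-Lipschitz. For $w\in W$, put $y=\operatorname{proj}_W(w-\lambda Tw)$ and $w^+=\operatorname{proj}_W(w-\lambda Ty)$.*

(a) *For all $z\in W$,*
$$\|w^+-z\|^2\le\|w-z\|^2-\tfrac34\|w-y\|^2-2\lambda\langle Ty,y-z\rangle.$$

(b) *The vector $g^+=(w-w^+)/\lambda+Tw^+-Ty$ belongs to $Tw^++N_W(w^+)$. Suppose that $\langle Tz-Tz',z-z'\rangle\ge\langle S(z-z'),z-z'\rangle$ on $W$, where $S$ is self-adjoint and $0\le\lambda S\le I$. Then every $g\in Tw+N_W(w)$ satisfies*
$$\|g^+\|^2+\lambda\langle Sg^+,g^+\rangle\le\|g\|^2.$$

**Proof.** (a) This is Korpelevich's estimate. The two projection inequalities give

$$\|w^+-z\|^2\le\|w-z\|^2-\|w-y\|^2-\|y-w^+\|^2+2\lambda\langle Tw-Ty,w^+-y\rangle-2\lambda\langle Ty,y-z\rangle .$$

The fourth term on the right is at most $\frac14\|w-y\|^2+\|y-w^+\|^2$.

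(b) Put $p=(w-y)/\lambda$ and $q=(w-w^+)/\lambda$. Then $p-Tw\in N_W(y)$ and $g^+-Tw^+=q-Ty\in N_W(w^+)$. Therefore

$$\langle p-Tw,q-p\rangle\ge0,\qquad\langle Tw^+-g^+,q\rangle\ge0,\qquad\langle g-Tw,p\rangle\ge0 .$$

Add these to $\langle Tw-Tw^+,q\rangle\ge\lambda\langle Sq,q\rangle$ and multiply by two. The result is

$$\|g\|^2-\|g^+\|^2\ge\|g-p\|^2+\|p-q\|^2-\|g^+-q\|^2+2\lambda\langle Sq,q\rangle .$$

Since $\|g^+-q\|=\|Tw^+-Ty\|\le\frac12\|p-q\|$, the right side is at least

$$2\lambda\langle S(g^+-q),g^+-q\rangle+2\lambda\langle Sq,q\rangle\ge\lambda\langle Sg^+,g^+\rangle.\qquad\square$$

**Lemma 3** ([21]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 4** ([22]). *If $e$ is uniformly distributed on the unit sphere of $\mathbb R^d$, then for $h\in\mathbb R^d$ and $t>0$,*
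$$\mathbb P\big(|\langle h,e\rangle|>t\|h\|\big)\le2\exp(-dt^2/2).$$

## 3. Main Results

Let $A,B\in\mathcal M_\varphi$ be $\eta$-consistent, with $x^*$ as in Definition 1. Put $W=C^3$, so that $\operatorname{diam}W\le\sqrt3$. For $z\in C$, write $\mathbf z=(z,z,z)$. Define

$$F(x,a,b)=\big(\tfrac12(Ax+Bx),\,Aa,\,Bb\big).$$

Let $Q$ be the orthogonal projection of $H^3$ onto the orthogonal complement of the diagonal $\{(z,z,z):z\in H\}$.

---

**Algorithm 1:** Choose $u\in C$ and set $w_0=\mathbf u$. For $n\ge0$, put

$$\alpha_n=\frac{100}{n+100},\qquad\beta_n=s(\alpha_n),\qquad T_nw=Fw+\beta_nQw+\alpha_n(w-\mathbf u),$$

and compute

$$\begin{cases}y_n=\operatorname{proj}_W\big[w_n-\tfrac16T_nw_n\big],\\[2pt] w_{n+1}=\operatorname{proj}_W\big[w_n-\tfrac16T_ny_n\big].\end{cases}\tag{3}$$

The approximate solution $x_n$ is the first component of $w_n$.

---

Each iteration uses six queries. As $T_n$ is $3$-Lipschitz, Lemma 2 applies with $\lambda=1/6$ and $S=\alpha_nI+\beta_nQ$.

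The main theorem rests on six propositions. The first three concern Algorithm 1, and the other three show that it cannot be improved.

**Proposition 1.** *If $n\ge1$ and $\alpha_n\ge\eta$, then there is $g_n\in T_nw_n+N_W(w_n)$ with $\|g_n\|\le16\alpha_n$.*

**Proof.** We first record two consequences of such a bound. Let $w\in W$, and suppose that $T_nw+N_W(w)$ contains a vector of norm at most $16\alpha_n$. Then

$$\langle Fw+\beta_nQw,w-z\rangle\le(16\sqrt3+3)\alpha_n\le31\alpha_n,\quad\forall z\in W.\tag{4}$$

Consistency gives $\langle Fw,w-\mathbf x^*\rangle\ge-3\eta$. Hence, if $\alpha_n\ge\eta$, the choice $z=\mathbf x^*$ yields

$$\beta_n\|Qw\|^2\le34\alpha_n.\tag{5}$$

Let $g_n^+$ be the vector of Lemma 2(b) at step $n$. Put $\xi_n=(T_{n+1}-T_n)w_{n+1}$ and $g_{n+1}=g_n^++\xi_n$. Then $g_{n+1}\in T_{n+1}w_{n+1}+N_W(w_{n+1})$. Since $\alpha_{n+1}/\alpha_n\ge1-\alpha_n/100$, Lemma 1(b) gives

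$$0\le\alpha_n-\alpha_{n+1}\le\frac{\alpha_n^2}{100},\qquad0\le\beta_n-\beta_{n+1}\le\frac{\alpha_n\beta_n}{100}.\tag{6}$$

In particular, $\|g_1\|\le9\sqrt3+2\sqrt3/100\le16\alpha_1$.

Now assume that $\|g_n\|\le16\alpha$, where $\alpha=\alpha_n\ge\eta$. By Lemma 2(b),

$$\langle(I+S/6)g_n^+,g_n^+\rangle\le256\alpha^2 .$$

So (5) holds for $w=w_{n+1}$. Together with (6), it gives

$$\langle S^{-1}\xi_n,\xi_n\rangle\le\frac{2\alpha^2}{10^4}\big(3\alpha+\beta_n\|Qw_{n+1}\|^2\big)\le\frac{\alpha^3}{20}.$$

From $\alpha I\le S\le2I$ we get $(1+\alpha/18)(I+S/18)\le I+S/6$ and $I+18S^{-1}\le20S^{-1}$. Consequently,

$$\begin{aligned}\|g_{n+1}\|^2&\le\langle(I+S/18)g_n^+,g_n^+\rangle+\langle(I+18S^{-1})\xi_n,\xi_n\rangle\\&\le256\alpha^2(1-\alpha/19)+\alpha^3\\&\le256\alpha^2(1-\alpha/50)\le256\alpha_{n+1}^2 .\end{aligned}$$

The claim follows by induction. $\square$

**Proposition 2.** *If $n\ge1$ and $\alpha_n\ge\eta$, then $\operatorname{gap}(x_n)\le350\,\omega(\alpha_n)$.*

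**Proof.** Write $w_n=(x,a,b)$, $\omega=\omega(\alpha_n)$ and $\delta=\delta(\alpha_n)$, so that $\eta\le\alpha_n\le\omega$. By (5), $\|Qw_n\|\le6\delta$ and $\|x-a\|\le\sqrt2\|Qw_n\|\le9\delta$.

Apply (4) first with $z=(x,y,b)$, where $y\in C$. Then apply it with $z=\mathbf x^*$, bounding the other terms below by consistency. This gives

$$\langle Aa,a-y\rangle\le37\omega,\qquad\langle Ax,x-x^*\rangle\le62\alpha_n+5\eta\le67\omega.\tag{7}$$

Let $c=(a+x^*)/2$ and $t=\|Ax-Ac\|$. Since $c-a=x^*-c$, Lemma 1(c) yields

$$\begin{aligned}\langle Ax,x-a\rangle&\le9\delta t+\langle Ac,x-c\rangle+\langle Ac,x^*-c\rangle\\&\le9\delta t-\varphi(t)+\langle Ax,x-c\rangle+\eta\\&\le82\omega+\tfrac12\langle Ax,x-a\rangle+\tfrac12\langle Ax,x-x^*\rangle.\end{aligned}$$

By monotonicity and (7), it follows that $\langle Aa,x-a\rangle\le\langle Ax,x-a\rangle\le231\omega$.

Finally, for $y\in C$ and $t=\|Ay-Aa\|$,

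$$\langle Ay,x-y\rangle\le\langle Aa,a-y\rangle-\varphi(t)+9\delta t+\langle Aa,x-a\rangle\le(37+81+231)\,\omega .$$

The same argument applies to $B$, with $b$ in place of $a$. $\square$

**Proposition 3.** *If $\Omega\ne\emptyset$, then $x_n$ converges strongly to $\tilde x=\operatorname{proj}_\Omega u$.*

**Proof.** We may take $\eta=0$. Then $\operatorname{gap}(x_n)\to0$ by Proposition 2, and $Qw_n\to0$ by (5) and Lemma 1(a). Every weak cluster point of $\{w_n\}$ therefore has the form $\mathbf z$ with $z\in\Omega$. Hence

$$\limsup_{n\to\infty}\langle\mathbf u-\tilde{\mathbf x},w_n-\tilde{\mathbf x}\rangle\le0.$$

Also, $w_n=\operatorname{proj}_W[w_n-\frac16T_nw_n+\frac16g_n]$, so $\|w_n-y_n\|\le\frac16\|g_n\|\to0$. Since $\langle Fy_n+\beta_nQy_n,y_n-\tilde{\mathbf x}\rangle\ge0$, Lemma 2(a) gives

$$\begin{aligned}\|w_{n+1}-\tilde{\mathbf x}\|^2&\le\|w_n-\tilde{\mathbf x}\|^2-\tfrac{\alpha_n}3\langle y_n-\mathbf u,y_n-\tilde{\mathbf x}\rangle\\&=\big(1-\tfrac{\alpha_n}3\big)\|w_n-\tilde{\mathbf x}\|^2+\tfrac{\alpha_n}3\big(\langle\mathbf u-\tilde{\mathbf x},w_n-\tilde{\mathbf x}\rangle+o(1)\big).\end{aligned}$$

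Lemma 3 completes the proof. $\square$

We turn to the lower bounds. Fix $\mu\in(0,1]$, take $s,\omega,\delta$ from (2), and put $\kappa=\delta/8$. For $k\ge0$ and $d\ge1$, let

$$D=\{(x,v,h)\in\mathbb R^k\times\mathbb R\times\mathbb R^d:\ \|x\|\le1,\ |v|\le1,\ \|h\|\le4\}.$$

The symbol $\Delta$ denotes the increment between two arbitrary points of $D$. Suppose that maps $U(x)\in\mathbb R^k$, $q(x)\in[0,2\delta]$ and $r(x,h)\in\mathbb R^d$ satisfy

$$2\langle\Delta U,\Delta x\rangle\ge\|\Delta U\|^2+s(\Delta q)^2,\qquad\langle\Delta r,\Delta h\rangle\ge\|\Delta r\|^2-\Delta q\,\Delta\psi,\tag{8}$$

where $\psi=\|r\|$. Define

$$M_\pm(x,v,h)=\Big(U(x),\ \ s\big[v\pm\big(2\delta-q+2(1-\kappa)\psi\big)\big],\ \ s\,r\Big).\tag{9}$$

The coefficient of $\psi$ is chosen so that the monotonicity inequality is almost an equality along certain long segments. Along these segments, a discrepancy of size $\delta$ produces a gap of order $s\delta=\omega$, instead of $s\delta^2=\mu$.

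To meet our normalization, put $\gamma=1/3200$ and

$$C=D/10,\qquad Aw=\gamma M_+(10w),\qquad Bw=\gamma M_-(10w).\tag{10}$$

This scaling multiplies gaps by $\gamma/10$. We may therefore describe queries and outputs in terms of $M_\pm$ and $D$.

**Proposition 4.** *Assume (8).*

(a) *The operators (10) belong to $\mathcal M_\varphi$.*

(b) *Let $w=(x,v,h)\in D$ satisfy $q(x)=0$. Suppose that a unit vector $\nu$ and a vector $p$ with $\|p\|\le3$ satisfy $r(x,p+\nu)=\nu$ and $\langle\nu,h-p\rangle\ge-3\delta/2$. Then one of $M_\pm$ has gap at least $\omega/4$ at $w$.*

**Proof.** (a) Let $M=M_\pm$ and $V=\pm\Delta v$. By (8) and $|\Delta\psi|\le\|\Delta r\|$, the last two components contribute to $\langle\Delta M,\Delta w\rangle$ at least

$$s\big[(1-\kappa)(V+\Delta\psi)^2-\Delta q\,(V+\Delta\psi)+\kappa(V^2+\|\Delta r\|^2)\big].$$

Since $\kappa\le1/8$, the first two terms in the bracket sum to at least $-(\Delta q)^2/3$. Hence

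$$\langle\Delta M,\Delta w\rangle\ge\tfrac12\|\Delta U\|^2+\tfrac s6(\Delta q)^2+\tfrac\omega8\big(V^2+\|\Delta r\|^2\big).$$

Put $a=\|\Delta U\|+s|\Delta q|$ and $b=|V|+3\|\Delta r\|$. The triangle and Cauchy–Schwarz inequalities give

$$\|\Delta M\|\le a+sb,\qquad\langle\Delta M,\Delta w\rangle\ge(a^2+\omega b^2)/80 .$$

Moreover, (8) implies

$$\|\Delta U\|\le2\|\Delta x\|,\qquad\sqrt s\,|\Delta q|\le\|\Delta x\|,\qquad\|\Delta r\|\le\|\Delta h\|+|\Delta q|.$$

Thus $a\le6$, $b\le32$, and $M$ is $10$-Lipschitz. In particular, the operators (10) are $1$-Lipschitz. By Lemma 1(b),

$$\varphi(\gamma\|\Delta M\|)\le\max\{\varphi(2\gamma a),\varphi(2\gamma bs)\}\le4\gamma^2(a^2+\omega b^2)\le\frac\gamma{10}\langle\Delta M,\Delta w\rangle .$$

After the scaling (10), this is the inequality of Definition 2.

(b) If $v\ge0$, take $y=(x,v-1,p+\nu)\in D$. Then

$$\langle M_+y,w-y\rangle=s\big[v+2\delta-2\kappa+\langle\nu,h-p\rangle\big]\ge s\delta/4 .$$

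If $v\le0$, use $M_-$ and $y=(x,v+1,p+\nu)$. $\square$

In the next two propositions, $c_0=\gamma/80$.

**Proposition 5.** *Let $0<\eta\le1$ and $1\le N\le\frac18\exp(d/18)$. Take $k=0$ in (10). Every method with $N$ queries has expected gap at least $c_0\,\omega(\eta)$ on some $\eta$-consistent pair in $\mathcal M_\varphi$.*

**Proof.** Take $\mu=\eta$ and $q=0$. For a unit vector $e\in\mathbb R^d$, let

$$K=\{h:\|h\|\le3\delta,\ \langle h,e\rangle\le\delta\},\qquad r=h-\operatorname{proj}_Kh .$$

Then (8) holds because $I-\operatorname{proj}_K$ is firmly nonexpansive.

We first check consistency. The set $K$ contains the ball of radius $2\delta$ about $-\delta e$, and $r$ is normal to $K$ at $h-r$. Hence $\langle r,h+\delta e\rangle\ge\psi^2+2\delta\psi$. For $w^*=(0,-\delta e)$ and any $y=(v,h)\in D$, it follows that

$$\langle M_\pm y,w^*-y\rangle\le s\big[-v^2+2|v|(\delta+\psi)-\psi^2-2\delta\psi\big]\le s\delta^2=\eta .$$

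Call $(v,h)$ *ordinary* if $|\langle h,e\rangle|\le\|h\|/3$. At an ordinary point, the projection of $h$ onto the ball $\{\|h\|\le3\delta\}$ lies in $K$, so it equals $\operatorname{proj}_Kh$. The values of $M_\pm$ there are thus given by a formula that does not involve $e$.

Proposition 4(b) applies at every ordinary point. If $\|h\|\ge3\delta/2$, take $\nu=h/\|h\|$ and $p=3\delta\nu$. Otherwise $\langle h,e\rangle\ge-\delta/2$, and we take $\nu=e$ and $p=\delta e$.

Now draw $e$ uniformly. Fix the seed of the method, and run it with the answers given by the formula that does not involve $e$. Its $N$ queries and its output are then independent of $e$. By Lemma 4, they are all ordinary with probability at least

$$1-2(N+1)\exp(-d/18)\ge\tfrac12 .$$

On this event, the run agrees with the run on the true pair, and the output has gap at least $\omega/4$ before scaling. Averaging over the seed and then fixing a suitable $e$ proves the claim. $\square$

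**Proposition 6.** *Let $N\ge1$, and take $k=d=100(N+1)^4$ in (10). Every method with $N$ queries has expected gap at least $\frac{c_0}{32}\omega(1/N)$ on some pair in $\mathcal M_\varphi$ with a common zero in $C$.*

**Proof.** Put $\ell=N+1$, $\sigma=\ell^{-1/2}$, $\tau=\sigma/(2\ell)$ and $\mu=1/(16\ell)$. For an orthonormal family $e_1,\dots,e_\ell$ and a unit vector $e$, set $t_j(x)=(\langle x,e_j\rangle-\tau)_+$ and

$$U(x)=x-\sigma e_1-\sum_{j<\ell}t_j(x)e_{j+1},\qquad q=\min\Big\{2\delta,\frac{t_\ell(x)}{\sqrt s}\Big\},\qquad r=\big(\langle h,e\rangle+q-\delta\big)_+\,e .$$

The first inequality in (8) follows from

$$2\langle\Delta U,\Delta x\rangle-\|\Delta U\|^2=\|\Delta x\|^2-\sum_{j<\ell}(\Delta t_j)^2\ge(\Delta t_\ell)^2 .$$

The second follows from $\Delta\psi\,(\langle\Delta h,e\rangle+\Delta q)\ge(\Delta\psi)^2=\|\Delta r\|^2$.

The point $\bar x=\sum_{j\le\ell}(\sigma-(j-1)\tau)e_j$ has norm at most one. It satisfies $U(\bar x)=0$ and $t_\ell(\bar x)=\sigma/2=2\delta\sqrt s$. Hence $(\bar x,0,-\delta e)$ is a common zero of $M_\pm$.

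Draw the orthonormal family and $e$ uniformly and independently. Fix the seed, and answer the $i$-th query $(x,v,h)$ by

$$\Big(x-\sigma e_1-\sum_{j<i}t_j(x)e_{j+1},\ \ s(v\pm2\delta),\ \ 0\Big).$$

Let $(x^i,v^i,h^i)$, $1\le i\le\ell$, be the resulting queries followed by the output. The $i$-th point depends only on $e_1,\dots,e_{i-1}$. Given these vectors, each $e_j$ with $j\ge i$ is uniform on the unit sphere of their orthogonal complement.

Consider the event that

$$|\langle x^i,e_j\rangle|\le\tau\quad(i\le j\le\ell),\qquad|\langle h^i,e\rangle|\le\delta/2\quad(i\le\ell).$$

By Lemma 4 and $\delta^2\ge\mu$, it fails with probability at most

$$2\ell^2\exp\Big(-\frac{d-\ell}{8\ell^3}\Big)+2\ell\exp\Big(-\frac d{128\ell}\Big)\le\frac12 .$$

On this event, all answers are true values of $M_\pm$. Moreover, Proposition 4(b) applies to the output with $\nu=e$ and $p=\delta e$. Since $\omega(\mu)\ge\omega(1/N)/32$ by Lemma 1(b), averaging finishes the proof. $\square$

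We can now state the main result.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ with the following properties. Let $\varphi$ be a modulus, $0\le\eta\le1/6$, $N\ge6$ and $\mu=\max\{\eta,1/N\}$.*

(i) *For every $C$ of diameter at most one and every $\eta$-consistent pair in $\mathcal M_\varphi$, Algorithm 1 stopped at $n=\lfloor1/(6\mu)\rfloor$ uses at most $N$ queries and satisfies*
$$\operatorname{gap}(x_n)\le c_2\,\omega(\mu).$$
*If $\eta=0$, the full sequence converges strongly to $\operatorname{proj}_\Omega u$.*

(ii) *Let $\eta>0$, $\dim H>d$ and $N\le\frac18\exp(d/18)$. There is a set $C$ of diameter at most one on which every method with $N$ queries has expected gap at least $c_1\omega(\eta)$ for some $\eta$-consistent pair in $\mathcal M_\varphi$.*

(iii) *Let $\dim H>200(N+1)^4$. There is a set $C$ of diameter at most one on which every method with $N$ queries has expected gap at least $c_1\omega(1/N)$ for some pair in $\mathcal M_\varphi$ with $\Omega\neq\emptyset$.*

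*In particular, if $H$ is infinite-dimensional, the optimal worst-case expected gap lies between $c_1\omega(\mu)$ and $c_2\omega(\mu)$.*

**Proof.** In (i) we have $n\ge1$, $6n\le N$ and $\mu\le\alpha_n\le600\mu$. By Proposition 2 and Lemma 1(b), $\operatorname{gap}(x_n)\le350\cdot600\,\omega(\mu)$. Strong convergence is Proposition 3. Parts (ii) and (iii) follow by embedding the examples of Propositions 5 and 6 in $H$. $\square$

**Corollary 1.** *Let $H$ be infinite-dimensional, and consider pairs with $\Omega\ne\emptyset$. As $\varepsilon\to0$, the optimal worst-case number of queries for expected gap at most $\varepsilon$ is $\Theta(\varepsilon^{-2+1/p})$ when $\varphi(t)=t^p$, $p\ge2$. It is $\Theta(\varepsilon^{-3/2})$ for inverse strongly monotone operators and $\Theta(\varepsilon^{-2})$ for monotone Lipschitz operators.*

**Remark 1.** Exponentially many queries do suffice to pass the threshold in (ii). In $\mathbb R^d$, querying an $\varepsilon$-net of at most $(3/\varepsilon)^d$ points determines both operators, and hence both gaps, to within $\varepsilon$. This yields a point with gap $\eta+O(\varepsilon)$.

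**Remark 2.** The threshold persists for pairs that differ from a pair with a common zero by a constant vector of norm at most $\eta$. In the proof of Proposition 6, let $k=d$ be arbitrary, keep the formula for $r$, and take

$$\mu=\eta/16,\qquad U(x)=\eta x,\qquad q=2\delta\,(2\langle x,e_1\rangle-1)_+ .$$

Then (8) holds, and $M_\pm(e_1,0,-\delta e)=(\eta e_1,0,0)$. At points with $\langle x,e_1\rangle\le1/2$ and $|\langle h,e\rangle|\le\delta/2$, the answers involve neither $e_1$ nor $e$, and Proposition 4(b) applies. By Lemma 4, the expected gap is at least $c_0\omega(\eta)/16$ for some such pair whenever $1\le N\le\frac1{16}\exp(\eta d/128)$.

Next we consider operators that come from functions. Let $C=X\times Y$. We call $(A,B)$ a *saddle pair* if

$$A=(\nabla_xK_1,-\nabla_yK_1),\qquad B=(\nabla_xK_2,-\nabla_yK_2),$$

where $K_1,K_2$ are continuously differentiable convex–concave functions and $A,B$ are $1$-Lipschitz. Gradients of convex functions form the special case without the variable $y$.

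**Theorem 2.**

(i) *Let $0\le\eta\le1$ and $n\ge1$. There is a deterministic method with $8n$ queries that, for every $\eta$-consistent saddle pair, returns a point with gap at most*
$$2\eta\big(4+\ln(1/\eta)\big)+12/n .$$
*The first term is read as zero when $\eta=0$.*

(ii) *Let $0<\eta\le\exp(-32)$ and $1\le N\le\frac18\exp(d/18)$. On the set $C\subset\mathbb R^{d+1}$ of Proposition 5, every method with $N$ queries has expected gap at least $\eta\ln(1/\eta)/3200$ for some $\eta$-consistent pair of $1$-Lipschitz gradients of convex functions.*

**Proof.** (i) For $z=(x,y)$, let

$$\Gamma_i(z)=\sup_{(x',y')\in C}\big[K_i(x,y')-K_i(x',y)\big].$$

Convexity and concavity give $\operatorname{gap}_A\le\Gamma_1$ and $\operatorname{gap}_B\le\Gamma_2$.

Let $z^*=(x^*,y^*)$ have gap at most $\eta$, and put $f(t)=K_i(x^*+t(x'-x^*),y^*)$. Consistency gives $-f'(t)\le\eta/t$ for $0<t\le1$. If $\eta>0$, then also $-f'(t)\le2\sqrt\eta$ for $t\le\sqrt\eta$, because $f'$ is $1$-Lipschitz. Integration yields $f(0)-f(1)\le2\eta+\frac12\eta\ln(1/\eta)$. The variable $y$ is treated in the same way, so

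$$\Gamma_i(z^*)\le\eta\big(4+\ln(1/\eta)\big).$$

The function

$$\Phi(z;z',z'')=K_1(x,y')-K_1(x',y)+K_2(x,y'')-K_2(x'',y)$$

is convex in $z$ and concave in $(z',z'')$. Its supremum over $(z',z'')$ is $\Gamma_1(z)+\Gamma_2(z)$. Its saddle operator $T$ on $C^3$ is $4$-Lipschitz, and one evaluation of $T$ costs four queries.

As in [3], perform $n$ extragradient steps with $\lambda=1/8$, and let $\zeta_1,\dots,\zeta_n$ be the intermediate points. Summing Lemma 2(a) gives $\frac1n\sum_j\langle T\zeta_j,\zeta_j-\zeta\rangle\le12/n$ for all $\zeta\in C^3$. By convexity and concavity, the first component $\bar z$ of their average satisfies

$$\Gamma_1(\bar z)+\Gamma_2(\bar z)\le\Gamma_1(z^*)+\Gamma_2(z^*)+12/n .$$

Since $\Gamma_i\ge0$, this proves (i).

(ii) In this part, put $\delta=\frac14\sqrt\eta\ln(1/\eta)$. Let $f$ be the continuous convex function that equals $-\eta\ln v$ on $[\sqrt\eta,1]$, vanishes on $[1,\infty)$, and has slope $-\sqrt\eta$ on $(-\infty,\sqrt\eta]$. Then $f(v)\ge\max\{0,\sqrt\eta(2\delta-v)\}$, and $-gv\le\eta$ for $g\in\partial f(v)$. For a unit vector $e$, set

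$$f_0(v,h)=\max\{f(v),\sqrt\eta(\|h\|-\delta-v)\},\qquad f_e=\max\{f_0,\sqrt\eta(\langle h,e\rangle+\delta-v)\}.$$

Let $M_+=I-\operatorname{prox}_{f_e}$, the $1$-Lipschitz gradient of the Moreau envelope of $f_e$. Thus $g=M_+y$ if and only if $g\in\partial f_e(y-g)$. Define $M_-$ in the same way from $f_e(-v,h)$.

To check consistency, let $w^*=(0,-\delta e)$, $g=M_+y$ and $p=y-g$. Then $\langle g,w^*-y\rangle\le\langle g,w^*-p\rangle$. Here $g$ is a convex combination of subgradients of those of the three pieces of $f_e$ that are active at $p$. A subgradient of the piece $f$ contributes at most $\eta$. The other two pieces vanish at $w^*$, so when active they contribute at most $-f_e(p)\le0$. By symmetry, both gaps at $w^*$ are at most $\eta$.

At an ordinary point, in the sense of Proposition 5, we have $\langle h,e\rangle+\delta\le\max\{2\delta,\|h\|-\delta\}$. Hence $f_e=f_0$ there. The map $\operatorname{prox}_{f_0}$ replaces $h$ by a nonnegative multiple of itself, so it preserves ordinary points. Since $f_e\ge f_0$, the two proximal maps agree at ordinary points. The answers there do not involve $e$.

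Let $w=(v,h)\in D$ be ordinary, and assume by symmetry that $v\le0$. Put $(\nu,b)=(h/\|h\|,-\delta)$ if $\|h\|\ge3\delta/2$, and $(\nu,b)=(e,\delta)$ otherwise. The affine function

$$j(v',h')=\sqrt\eta\,(\langle\nu,h'\rangle+b-v')$$

satisfies $j\le f_e$ and $j(w)\ge\sqrt\eta\,\delta/2$. At $p=(1,(1-b)\nu)$, both $j$ and $f_e$ vanish. Hence $g=\nabla j$ equals $M_+(p+g)$, and $p+g\in D$. It follows that

$$\operatorname{gap}_{M_+}(w)\ge\langle g,w-p-g\rangle=j(w)-2\eta\ge\tfrac1{16}\eta\ln(1/\eta).$$

Pass to $\frac1{10}M_\pm(10\,\cdot)$ on $C$, which divides gaps by $100$. The probability argument of Proposition 5 now gives the claim. $\square$

Finally, consider $m\ge2$ operators $A_1,\dots,A_m$, and count each evaluation of a single operator separately. Write

$$y_i(x)=\operatorname{proj}_C[x-\tfrac12A_ix],\qquad\rho_i(x)=\|x-y_i(x)\|\in[0,1].$$

---

**Algorithm 2:** Given $\varepsilon\in(0,1)$, put $J=\lceil\varepsilon^{-1}\ln m\rceil$ and $\ell=\lceil1/(J\varepsilon^2)\rceil$. Start with any $x\in C$ and with weights $\pi_i=1$. For $k=1,\dots,J$:

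1. Put $p^k_i=\pi_i/\sum_j\pi_j$.
2. Repeat $\ell$ times: draw $i$ from $p^k$, and replace $x$ by $\operatorname{proj}_C[x-\frac12A_iy_i(x)]$.
3. Choose $z_k$ uniformly among the $\ell$ starting points of these steps, and multiply each $\pi_i$ by $1+\rho_i(z_k)$.

Return $\bar z=\frac1J\sum_kz_k$.

---

**Theorem 3.** *Let $A_1,\dots,A_m$ be monotone, $1$-Lipschitz and bounded in norm by one on $C$. Suppose that $\max_i\operatorname{gap}_{A_i}(x^*)\le\eta$ for some $x^*\in C$. Then Algorithm 2 uses $O(\varepsilon^{-2}+\varepsilon^{-1}m\ln m)$ evaluations, and*
$$\mathbb E\max_i\operatorname{gap}_{A_i}(\bar z)\le13(\varepsilon+\sqrt\eta).$$
*For $\eta=0$, $m\ln m\le1/\varepsilon$ and infinite-dimensional $H$, this number of evaluations has optimal order as $\varepsilon\to0$.*

**Proof.** The algorithm makes $2J\ell+mJ$ evaluations. For $z\in C$ and $y=y_i(x)$, monotonicity and the projection inequality give

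$$\langle A_iz,x-z\rangle\le\langle A_ix,x-y\rangle+2\langle x-y,y-z\rangle\le3\rho_i(x).$$

Thus $\operatorname{gap}_{A_i}\le3\rho_i$.

By Lemma 2(a), a step with index $i$ increases $\|x-x^*\|^2$ by at most $\eta-\frac34\rho_i(x)^2$. Summing over all steps and taking expectations, we obtain

$$\mathbb E\,\frac1J\sum_{k,i}p_i^k\rho_i(z_k)^2\le\frac43\Big(\frac1{J\ell}+\eta\Big)\le\frac43(\varepsilon^2+\eta).$$

Since $t/2\le\ln(1+t)\le t$ on $[0,1]$, the final weights satisfy

$$\frac12\max_i\sum_k\rho_i(z_k)\le\ln\sum_i\pi_i\le\ln m+\sum_{k,i}p_i^k\rho_i(z_k).$$

Convexity of the gaps and the Cauchy–Schwarz inequality now yield

$$\mathbb E\max_i\operatorname{gap}_{A_i}(\bar z)\le6\Big(\varepsilon+\sqrt{\tfrac43(\varepsilon^2+\eta)}\Big)\le13(\varepsilon+\sqrt\eta).$$

For optimality, use Proposition 6 with $\varphi=0$, $A_1=A$ and $A_2=\dots=A_m=B$. These operators are bounded by one because they vanish at a point of $C$. $\square$

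## 4. Conclusions

For two variational inequalities on a bounded set, the best dimension-free dual gap has order $\omega(\max\{\eta,1/N\})$, where $\omega$ is computed from the modulus $\varphi$ by (2). This gives a quantitative answer to the question of [13]. Inverse strong monotonicity can be dropped without losing strong convergence, but the optimal cost then rises from $\varepsilon^{-3/2}$ to $\varepsilon^{-2}$. When the two problems are only approximately consistent, the same function marks the accuracy beyond which exponentially many queries are needed.

Two questions remain open here. We have not determined the optimal cost for $m$ monotone operators when $m\ln m$ is much larger than $1/\varepsilon$. Nor have we determined the dependence on $m$ in the inverse strongly monotone case.

## References

1. Stampacchia, G. Formes bilinéaires coercitives sur les ensembles convexes. *C. R. Acad. Sci. Paris* **1964**, *258*, 4413–4416.
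2. Facchinei, F.; Pang, J.-S. *Finite-Dimensional Variational Inequalities and Complementarity Problems*; Springer: New York, NY, USA, 2003.
3. Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* **2004**, *15*, 229–251.
4. Korpelevich, G.M. An extragradient method for finding saddle points and for other problems. *Ekonom. Mat. Metody* **1976**, *12*, 747–756.
5. Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **1967**, *73*, 957–961.
6. Yoon, T.; Ryu, E.K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In *Proceedings of ICML*, 2021.
7. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of ICML*, 2022.
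8. Zhou, Q. Optimal oracle complexity for finite-sum monotone inclusions. *arXiv* **2026**, arXiv:2610.05038.
9. Dvurechensky, P.; Ebner, A.; Schnebel, J.C.; Shtern, S.; Staudigl, M. Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities. *arXiv* **2026**, arXiv:2602.13510.
10. Censor, Y.; Gibali, A.; Reich, S. A von Neumann alternating method for finding common solutions to variational inequalities. *Nonlinear Anal.* **2012**, *75*, 4596–4603.
11. Censor, Y.; Gibali, A.; Reich, S.; Sabach, S. Common solutions to variational inequalities. *Set-Valued Var. Anal.* **2012**, *20*, 229–247.
12. Zaslavski, A.J. The extragradient method for finding a common solution of a finite family of variational inequalities and a finite family of fixed point problems in the presence of computational errors. *J. Math. Anal. Appl.* **2013**, *400*, 651–663.
13. Yao, Y.; Wang, K.; Qin, X.; Zhu, L.-J. Extension of extragradient techniques for variational inequalities. *Mathematics* **2019**, *7*, 111.
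14. Shugart, H.; Altschuler, J.M. Min-max optimization is strictly easier than variational inequalities. *arXiv* **2025**, arXiv:2511.03052.
15. Pierra, G. Decomposition through formalization in a product space. *Math. Program.* **1984**, *28*, 96–115.
16. Cai, Y.; Oikonomou, A.; Zheng, W. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. *arXiv* **2022**, arXiv:2204.09228.
17. Brieden, A.; Gritzmann, P.; Kannan, R.; Klee, V.; Lovász, L.; Simonovits, M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* **2001**, *48*, 63–105.
18. Woodworth, B.; Srebro, N. Tight complexity bounds for optimizing composite objectives. *arXiv* **2016**, arXiv:1605.08003.
19. Clarkson, K.L.; Hazan, E.; Woodruff, D.P. Sublinear optimization for machine learning. *J. ACM* **2012**, *59*, 23.
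20. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
21. Xu, H.-K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
22. Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*; Cambridge University Press: Cambridge, UK, 1997; pp. 1–58.
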